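# A simple hardness proof for the Γ-maximax criterion in decision trees with imprecise probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the complexity of sequential decision making with interval probabilities. Jeantet and Spanjaard proved that it is NP-hard to find an optimal strategy in a non-separable decision tree for the Γ-maximax criterion, and hence for the Hurwicz criterion when the degree of pessimism is part of the input. We give a simpler proof, in which the decision maker merely observes a loaded die and guesses the outcome of a fair one. It uses two random variables (whose domains grow with the instance) and no independence constraint, and it gives NP-hardness in the strong sense.

**Key words:** Decision trees; Imprecise probabilities; Γ-maximax; Hurwicz criterion; NP-hardness

## 1 Introduction

When probabilities are only known to lie in intervals, a strategy has a whole range of possible expected utilities. The *Γ-maximin* criterion retains the lowest, the *Γ-maximax* criterion retains the highest, and the *Hurwicz* criterion takes a weighted average of the two. A decision tree may have exponentially many strategies, so optimizing these criteria is an algorithmic problem.

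Jeantet and Spanjaard [3] showed that backward induction optimizes Γ-maximax when the tree is *separable*, that is, when the probabilities at different chance nodes do not constrain one another. They also proved that the non-separable case is NP-hard [3, Proposition 3]. Their reduction from 3-SAT is the simplest earlier proof known to us. It introduces one probability parameter per boolean variable, shares it among all occurrences of that variable, and translates in both directions between truth assignments and pairs made of a strategy and a distribution. On the pessimistic side, Fargier *et al.* [1] proved that even evaluating a strategy by its minimal expected utility is intractable in general, and Li [6] reduced PARTITION to worst-case policy optimization in Markov decision processes.

The present note proves the hardness result of [3] with a single guessing game. *An optimist can hope to guess a fair die without error exactly when her guess is itself uniformly distributed.* If the guess must be a function of a loaded die, this means splitting the faces of the loaded die into groups of equal weight.

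Several ingredients are borrowed. Kovačević *et al.* [5, proofs of Theorems 3.4 and 3.8] used the link between number partitioning and joint distributions in which one variable determines the other, in order to prove the hardness of entropy optimization problems. Vidyasagar [8] made a related connection with bin packing. Our tree is patterned on the oil wildcatter problem [7], which illustrates non-separability in [3]. The use of utilities 0 and 1 with target value 1 also comes from [3]. Our contribution is the reduction that combines these ideas. The only results used without proof are the classical hardness results for number partitioning.

We first recall the model (Section 2). We then give the proof and compare it with the original one (Section 3), before concluding (Section 4).

## 2 Decision trees with imprecise probabilities

We use the model of [3]. A decision tree $\mathcal T$ has decision nodes, chance nodes labelled by random variables, and leaves labelled by utilities. The subtrees of any one chance node have the same structure. Each chance node comes with a table of intervals for the probabilities of its variable, conditional on the random variables above it. Decisions do not affect these probabilities. An interval may be a single point.

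An assignment of sharp probabilities to the tables is *admissible* if it respects the intervals and is globally consistent, that is, derives from one joint distribution of the random variables. We denote by $\mathcal P_{\mathcal T}$ the set of admissible assignments.

**Non-separable decision trees.** A tree is *separable* if every choice of a distribution within the intervals at each chance node is admissible. It is *non-separable* otherwise.

**Example 1 ([3, Section 3]).** *Suppose that a variable $S$ is drawn directly on one branch of the root, and after a variable $T$ on the other branch. The tables are then $P(S)$, $P(T)$ and $P(S\mid T)$. A choice of distributions for them is globally consistent exactly when*

$$P(S=j)=\sum_i P(T=i)\,P(S=j\mid T=i)\qquad\text{for all } j.$$

**Decision criteria.** A *strategy* $s$ selects one branch at each decision node that it reaches. Strategies are compared at the root. Writing $E(s,P)$ for the expected utility of $s$ under $P$, the Γ-maximin and Γ-maximax values of $s$ are

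$$\underline E(s)=\min_{P\in\mathcal P_{\mathcal T}}E(s,P),\qquad \bar E(s)=\max_{P\in\mathcal P_{\mathcal T}}E(s,P).$$

Its Hurwicz value, for a degree of pessimism $\alpha\in[0,1]$, is $\alpha\underline E(s)+(1-\alpha)\bar E(s)$.

## 3 Optimizing the Γ-maximax criterion in non-separable decision trees

Since Γ-maximax is the case $\alpha=0$, the following result also applies to the Hurwicz criterion when $\alpha$ is part of the input.

**Proposition 1.** *Finding a Γ-maximax optimal strategy in a non-separable decision tree is strongly NP-hard, even with two random variables (of unrestricted finite domains) and utilities in $\{0,1\}$. The problem remains NP-hard when, as in [3], the size of an instance is measured by its number of decision nodes.*

**Proof.** We reduce from number partitioning, with the numbers divided by their sum.

INSTANCE: positive rationals $a_1,\dots,a_n$ of sum 1, and an integer $k$ with $2\le k\le n$.

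QUESTION: is there a *balanced* map $g:\{1,\dots,n\}\to\{1,\dots,k\}$, that is, one with $\sum_{i:\,g(i)=j}a_i=1/k$ for every $j$?

The case $k=2$ is the NP-complete problem PARTITION [4]. The general case includes 3-PARTITION, so it is NP-complete even when the $a_i$ have a common denominator bounded by a polynomial in $n$ [2, problem SP15].

*The tree* (Figure 1). At the root, the decision maker quits or plays. If she quits, a variable $S\in\{1,\dots,k\}$ is drawn and she receives 0. If she plays, she observes a variable $T\in\{1,\dots,n\}$ and guesses the value of $S$. Then $S$ is drawn, and she receives 1 if the guess is right and 0 otherwise. The tables are

$$P(T=i)=a_i,\qquad P(S=j)=1/k,\qquad P(S=j\mid T=i)\in[0,1].$$

The quitting branch serves only to carry the table $P(S)$. Thus $\mathcal P_{\mathcal T}$ is the nonempty compact set of joint distributions in which $T$ has distribution $(a_i)$ and $S$ is uniform. The tree is non-separable, since setting $P(S=1\mid T=i)=1$ for all $i$ respects the intervals but contradicts $P(S=1)=1/k$.

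*The equivalence.* A strategy that plays is just a map $g$ from observations to guesses, and its expected utility is $P(S=g(T))\le 1$. Therefore

$$
\begin{aligned}
\bar E(g)=1
&\iff S=g(T)\text{ almost surely under some }P\in\mathcal P_{\mathcal T}\\
&\iff g(T)\text{ is uniform}\\
&\iff g\text{ is balanced.}
\end{aligned}
$$

For the middle step, the condition $S=g(T)$ and the distribution of $T$ determine the joint distribution, which is admissible exactly when it makes $S$ uniform. Hence, if a balanced map exists, every optimal strategy is a balanced map. Checking whether one optimal strategy is a balanced map thus answers the question.

*The size.* The tree is built in polynomial time, with $n+1$ decision nodes and $O(nk^2)$ nodes in all. Its only numerical data are $0$, $1$, $1/k$ and the $a_i$. For the instances with polynomially bounded denominators, its whole description is therefore polynomial in the number of decision nodes, even in unary. ■

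```
        quit          any value
[root] ------- (S) --------------- 0
   |
   |  play          T = i           guess j          S = j
   +---------- (T) ------- [D_i] ----------- (S) ---------- 1
                                              |      S ≠ j
                                              +------------ 0
```

**Fig. 1.** The guessing game, shown for one observation $i$ and one guess $j$. Brackets denote decision nodes and parentheses denote chance nodes. Each node $S$ has $k$ leaves.

**Comparison with the reduction from 3-SAT.** Three components of the proof in [3] are no longer needed.

1. *The encoding of a formula.* Clause nodes, two kinds of literal nodes and one random variable per boolean variable are replaced by the three tables of Example 1. Apart from the dimensions $n$ and $k$, the instance enters only as the table $P(T)$.

2. *The translations between solutions.* In [3], a strategy and a distribution are built from a truth assignment. Conversely, a partial assignment is extracted from a strategy and a maximizing distribution, and then completed. Here the strategy is itself the partition, and one chain of equivalences covers both directions.

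3. *The shared parameters.* In [3], a root variable $A$ selects a clause $c$, and $P(x_i\mid A=c)$ must be the same for all clauses in which the variable $x_i$ occurs. This is an additional independence-type constraint, which does not follow from the intervals and the laws of probability. Without it, every strategy in that tree would have value 1. Our tree needs only interval tables and the law of total probability, so the proof applies whether or not the model allows such additional constraints.

In exchange, our tree has depth four instead of three, and for strong NP-hardness the number $k$ of possible guesses grows with the instance. For ordinary NP-hardness one can take $k=2$, so that $S$ is a fair coin and only PARTITION is needed.

## 4 Conclusion

We have shown that the NP-hardness of Γ-maximax optimization in non-separable decision trees already arises in a game with one observation and one guess. In this game, evaluating a given strategy is a linear program in the $nk$ joint probabilities, so the difficulty lies in choosing the strategy. Bounding both the depth and the number of random variables therefore does not make the problem tractable, unless P = NP. It would be interesting to know which approximation guarantees are achievable under these two restrictions.
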